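# A Jamming Threshold for Tensor Roadmaps of Many Small Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor product of single-robot roadmaps is asymptotically optimal when the team is fixed and the roadmaps grow. Scalability, however, concerns growing teams. This work asks how many samples each robot needs as the number of robots $R$ tends to infinity. The setting is a random query with separated endpoints, for balls of diameter $\rho$ in an empty $d$-dimensional unit cube. The regime is dilute and includes $\rho=R^{-\beta}$ for every $1/d<\beta<1/(d-1)$. Each robot has its own $n$ uniform samples, and roadmap degrees grow faster than $\log n$. The answer is $n=\Theta((R\rho^{d-1})^d)$, which is polynomially smaller than $R$. For paths that move one robot at a time, the exact constant is determined. Just above it the product contains a solution of nearly straight-line total length, and just below it most robots can never leave their starts. Simultaneous motion lowers the threshold by at most a constant factor.

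## I. Introduction and Prior Work

A common way to plan for a large team is to build a small roadmap for every robot and search the product of these graphs implicitly [2], [3]. Dobson et al. [1] showed that the tensor product contains near-optimal solutions when the number $n$ of samples tends to infinity for a fixed team, and proposed dRRT\* to search it. Their scalability experiment goes the other way: it keeps 50 nodes per robot and adds robots. This has a limit that no search method can overcome. Once too many robots stand on each other's edges, the product contains no solution. The current work locates this limit for random queries in an empty cube.

Later asymptotic analyses also keep the team fixed [4], [5], [6]. The closest result is the finite-sample guarantee of Dayan et al. [7]. For a fixed approximation factor, it uses a grid with on the order of $\delta^{-d}$ points for a robot with clearance $\delta$. Among $R$ robots in a unit cube, most have clearance $O(R^{-1/d})$, so the guarantee calls for $\Omega(R)$ samples for each of them. It covers arbitrary obstacles and queries, which the present analysis does not. For the random queries studied here, polynomially fewer samples suffice, and a matching lower bound holds for uniform sampling.

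The governing length is the *mean free path*, the distance a robot typically travels before it meets another. Let $a$ be the expected number of its own samples that a robot can see from its start. If only a fraction $q$ of the robots is immovable, the free path grows by a factor $1/q$. This suggests the equation $q=\exp(-a/q^d)$, which has a solution in $(0,1]$ exactly when $a\le 1/(de)$. The analysis proves that this is the threshold for moving one robot at a time. It then rules out, for small constant $a$, an escape through any of the exponentially many edges along which robots move together.

The transition resembles those of bootstrap percolation and $k$-cores [8], [9], which have been used to model jamming [10]. A phase transition for one robot among static random obstacles appears in [11]. The proofs borrow four ideas: moving blockers aside and restoring them [12], routing through a sparse set of long lines [13], Sellke's exponential thresholds [14], and the counting method of Kleitman and Winston [15].

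## II. Problem Setup and Notation

Fix $d\ge2$. Each of $R$ robots is a ball of diameter $\rho$ whose center lies in $\mathbb W=[0,1]^d$. Two robots collide when their centers are closer than $\rho$. There are no static obstacles. With $\omega_k$ the volume of the unit ball in $\mathbb R^k$, define

$$\lambda=\frac1{\omega_{d-1}R\rho^{d-1}},\qquad N=R\lambda^d .$$

Thus $\lambda$ is the mean free path, and $N$ is the mean number of robots in a cube of side $\lambda$. Throughout, $R\to\infty$ and, for a fixed $\varepsilon>0$,

$$R^{\varepsilon}\le N\le R^{1-\varepsilon}.\tag{1}$$

For every $1/d<\beta<1/(d-1)$, the choice $\rho=R^{-\beta}$ satisfies (1) with some $\varepsilon$.

Let $\Delta=(\rho R^{-1/d})^{1/2}$, which is much larger than a robot and much smaller than the typical spacing. The query $S=(s_1,\dots,s_R)$, $T=(t_1,\dots,t_R)$ is uniformly distributed among those whose $2R$ *endpoints* have pairwise distances at least $\Delta$. The cost of a solution is the sum of the robots' path lengths, so it is at least $\sum_i|s_i-t_i|$.

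For a segment $f$, write $|f|$ for its length and $\operatorname{Tube}(f)$ for the points of $\mathbb W$ at distance less than $\rho$ from it. The same notation applies to paths. An event holds *a.a.s.* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its failure probability is $R^{-\omega(1)}$.

## III. Methods for Planning on a Crowded Roadmap

The roadmap $\mathbb G_i$ has as vertices $s_i$, $t_i$ and $n$ uniform samples from $\mathbb W$. All samples are independent of each other and of the query. Vertices within distance $r$ are adjacent. As in [1], along an edge of the tensor roadmap $\hat{\mathbb G}=\mathbb G_1\times\dots\times\mathbb G_R$ every robot either waits or traverses one of its own edges. The motion is a straight segment in the composite space. A path is *sequential* if only one robot moves along each edge.

The solution constructed below sends the robots to their targets in turn. While one robot, the *traveler*, takes its turn, every other robot has a *home*, which is its start or its target.

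**Definition 1.** A *clearing* of the traveler's path $P$ is a sequence of single-robot moves, along roadmap edges from homes to samples, after which no other robot is in $\operatorname{Tube}(P)$. The moves must be collision-free whether the traveler stands at the first or the last point of $P$.

A turn performs a clearing, moves the traveler along $P$, and then reverses the clearing. Clearings are recursive, since a blocker's edges may themselves be blocked.

To make their cost negligible, the travelers share a *highway* $H$. This is a thin neighborhood of all segments joining points of a coarse grid of *hubs*. Robot $i$ follows the route from $s_i$ to its nearest hub, then to the hub nearest $t_i$, then to $t_i$. Turns are taken in three phases, by increasing index within each phase:

1. robots with $s_i\in H$;
2. robots with neither endpoint in $H$;
3. the remaining robots.

During the second phase, a home lies in $H$ only if both endpoints of its robot do.

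## IV. Analysis

This section first constructs a solution above the threshold. It then proves jamming for sequential and for simultaneous motion, and ends with a consequence for dRRT\*. For a constant $a>0$, set

$$n=\left\lfloor \frac{a}{d!\,\omega_d\,\lambda^{d}}\right\rfloor .\tag{2}$$

**Definition 2.** A robot is *frozen* if it moves in no collision-free path of $\hat{\mathbb G}$ from $S$. It is *sequentially frozen* if it moves in no sequential such path.

**Theorem 1.** *For the random query of Section II, under (1) and (2), the following hold a.a.s.*

*(i) If $a>1/(de)$ and $nr^d/\log n\to\infty$, then $\hat{\mathbb G}$ contains a sequential solution of cost at most $(1+o(1))\sum_i|s_i-t_i|$.*

*(ii) If $a<1/(de)$, then for every $r$ at least $e^{-1/d}R$ robots are sequentially frozen.*

*(iii) There is $a_0=a_0(d,\varepsilon)>0$ such that, if $a<a_0$, then for every $r$ at least $R/2$ robots are frozen.*

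**Remark.** In the plane the sequential threshold is $n=(R\rho)^2/(\pi e)$. For $\rho=R^{-3/4}$ this is $\sqrt R/(\pi e)$. The jam is caused by the roadmap alone, since by (i) the query itself is solvable at nearly straight-line cost.

From here on, lengths are measured in units of $\lambda$. The cube $\mathbb W$ has side $\Lambda=1/\lambda\ge R^{\varepsilon/d}$ and volume $R/N$. Robots have density $N$. Up to rounding, each robot's samples have density $\nu=a/(d!\,\omega_d)$. In these units $\omega_{d-1}N\rho^{d-1}=1$, and

$$\Delta,\quad \rho/\Delta,\quad N\Delta^d\quad\text{are all } R^{-\Omega(1)}.\tag{3}$$

Put $L=\log^2R$. The letters $c,C$ denote positive constants. For a segment $f\subset\mathbb W$ and a measurable part $f'\subset f$ of length $\ell$,

$$N\operatorname{vol}\operatorname{Tube}(f)\le |f|+O(\rho),\qquad N\operatorname{vol}\operatorname{Tube}(f')\ge c\,\ell .\tag{4}$$

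For the second bound, integrate $\operatorname{vol}(B(z,\rho)\cap\mathbb W)\ge2^{-d}\omega_d\rho^d$ over $z\in f'$. Each point is counted for a length of at most $2\rho$.

The Mecke formula [16, Ch. 4] is used repeatedly. For a Poisson process $\Pi$ with intensity measure $m$ and a function $g\ge0$, it states

$$\mathbb E\sum_{x_1,\dots,x_k\in\Pi\text{ distinct}}g(x_1,\dots,x_k,\Pi)=\int \mathbb E\,g(x_1,\dots,x_k,\Pi\cup\{x_1,\dots,x_k\})\,dm^k .$$

Call a sequence of random points *diffuse* if each, given its predecessors, has density at most $(1+o(1))/\operatorname{vol}\mathbb W$.

**Claim 1.** *Given all other endpoints, any one or two endpoints have joint density at most $1+o(1)$ times the uniform density. For fixed $\gamma>0$ and $k$, a diffuse sequence of at most $kR$ points can be coupled so that w.o.p. it lies in a Poisson process of intensity $(1+\gamma)kN$.*

*Proof.* The $\Delta$-balls around the endpoints cover a fraction $O(N\Delta^d)=o(1)$ of $\mathbb W$, which gives the first statement. For the second, generate the sequence by rejection sampling from one stream of uniform points. Each trial succeeds with probability $1-o(1)$. Hence w.o.p. the trials fit in an initial part of the stream whose length is Poisson with mean $(1+\gamma)kR$. ∎

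### A. Near-Optimality above the Threshold

Let $r_0=\min(r,\log R)$. The radius assumption gives $r_0^d/\log R\to\infty$. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $a>1/(de)$ and $r_0^d/\log R\to\infty$. Fix a polygonal path $P$ with edges of length at most $r_0$, such that every ball of radius $w\ge1$ meets $O(w)$ edges. Suppose the homes are diffuse, independent of their robots' samples, and at distance at least $\Delta$ from each other and from the ends of $P$. Let $B$ be the number of homes in $\operatorname{Tube}(P)$. Then w.o.p. $P$ has a clearing with at most $R^{o(1)}B$ moves, each of length at most $r_0$.*

*Proof of Theorem 1(i).* Space the hubs $\Lambda^{1-1/(4d)}$ apart, and let $H$ be the $r_0$-neighborhood of the segments between them. There are $O(\Lambda^{1/2})$ such segments, so

$$\phi:=\operatorname{vol}H/\operatorname{vol}\mathbb W=O(\Lambda^{3/2-d}r_0^{d-1})=R^{-\Omega(1)}.$$

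Choose $\xi\to0$ with $(\xi r_0)^d/\log R\to\infty$. Mark the route of robot $i$ at intervals of arc length $r_0/2$. W.o.p. every mark has a sample of that robot within $\xi r_0$. These samples define a path $P_i$ in $\mathbb G_i$ from $s_i$ to $t_i$. It satisfies the geometric hypotheses of Lemma 1 and has length at most $|s_i-t_i|+o(\Lambda)$.

Condition on the endpoints and samples of robot $i$. During its turn, the home of robot $j$ is a prescribed one of $s_j,t_j$, except that the other may be used when the prescribed one lies in $H$. By Claim 1 its conditional density is at most $(1+o(1))(1+\phi)/\operatorname{vol}\mathbb W$, so the homes are diffuse. Lemma 1 and a union bound give clearings for all $R$ turns.

Let $B_i$ count the homes in $\operatorname{Tube}(P_i)$. By (4), its conditional mean is $O(\Lambda)$. In the second phase each home has density $O(\phi)/\operatorname{vol}\mathbb W$ on $H$, and the mean improves to $O(\phi\Lambda+\Lambda^{1-1/(4d)})$. A robot belongs to another phase with probability $O(\phi)$. Therefore

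$$\mathbb E\sum_iB_i\le R^{1-\Omega(1)}\Lambda.$$

By Markov's inequality, all clearings and their reversals cost $o(R\Lambda)$ a.a.s. Finally, $\sum_i|s_i-t_i|=\Omega(R\Lambda)$ a.a.s., since each term is at least $\Lambda/4$ with conditional probability at least $1/2$. ∎

### B. Jamming of Sequential Motion

The query is first expressed through a Poisson process. Draw an auxiliary query $X$. Resample its starts and then its targets, one by one, each from its conditional law given the other current endpoints. This preserves the law of the query. Use rejection sampling, with one common stream of uniform candidates for the starts, arriving as a Poisson process of unit rate in time. Each target has a private stream, of which w.o.p. at most $\lceil\log R\rceil$ candidates are read.

Fix a small $\gamma>0$. The start candidates arriving by time $(1-\gamma)R$ form a Poisson process $\Pi$ of intensity $(1-\gamma)N$, independent of $X$. W.o.p. there are fewer than $R$ of them, so all are examined. Let $A_0\subset\Pi$ be the accepted ones, identified with their robots. Then

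$$\text{every point of }\Pi\setminus A_0\text{ is within }\Delta\text{ of a point of }X\cup A_0.\tag{5}$$

For $x\in A_0$, the robot's samples and first $\lceil\log R\rceil$ target candidates lie w.o.p. in a Poisson process $Y_x$ of intensity $\nu^+=(1+\gamma)\nu$. These processes are independent given $X$ and the start stream. A robot leaving $x$ must go to a point of $Y_x$.

**Claim 2.** *W.o.p., for every segment $f\subset\mathbb W$, the set $\operatorname{Tube}(f)$ contains $O(L(|f|+1))$ points of $X\cup\Pi$. Moreover, the $\Delta$-balls around all points of $X\cup\Pi$ cover a volume of at most $o(1)(|f|+1)/N$ of this tube.*

*Proof.* By Claim 1, $X\cup\Pi$ lies w.o.p. in a Poisson process of intensity $4N$. It suffices to treat $|f|\le1$. For $w\in\{\rho,2\Delta\}$, the $w$-neighborhood of $f$ lies in the $2w$-neighborhood of one of $R^{O(1)}$ fixed segments. Each of these contains $O(LNw^{d-1})$ points w.o.p. A $\Delta$-ball covers volume $O(\Delta/N)$ of the tube, and $LN\Delta^d\to0$. ∎

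Fix an integer $K\ge1$ and $\eta\in(0,1]$. For a point set $A$, define the *visible region* $\operatorname{Vis}(x,A)$ as the set of $y\in\mathbb W$ for which $\operatorname{Tube}([x,y])$ contains fewer than $K$ points of $A$ at distance at least $\eta$ from $x$. Peel robots by the rule

$$A_{k+1}=\{x\in A_k:\ Y_x\cap\operatorname{Vis}(x,A_k)=\emptyset\}.$$

The limit $A_\infty$ is the *core*. Every edge leaving the start of a core robot is blocked by at least $K$ other core starts.

The peeling has an equivalent description. Given $A_0,\dots,A_k$, the processes $Y_x$ for $x\in A_k$ are independent and Poisson outside the regions already inspected. So each robot survives the next round independently, with probability $e^{-\nu^+v}$, where $v$ is its newly visible volume. Give each point of $\Pi$ an independent exponential variable $E_x$ of mean one. By memorylessness, the peeling has the same law as

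$$A_{k+1}=\{x\in A_k:\ E_x>\nu^+\operatorname{vol}\operatorname{Vis}(x,A_k)\}.\tag{6}$$

When it stops, the processes of the survivors can be realized as

$$Y_x=Y'_x\setminus\operatorname{Vis}(x,A_\infty).\tag{7}$$

Here the $Y'_x$ are further independent marks of the points of $\Pi$, each a Poisson process of intensity $\nu^+$. This description is used from now on.

Fix $\tau>0$ and call $x\in\Pi$ *green* if $E_x>\tau$. Green points have intensity $qN$, where $q=(1-\gamma)e^{-\tau}$. Let $F$ be the set of green points of $A_0$. The expected number of rejected candidates is $o(R)$, so $|F|\ge(q-o(1))R$ a.a.s. Put

$$I=\int_{\mathbb R^d}\Pr\big[\operatorname{Poisson}(q(|y|-\eta)_+)<K\big]\,dy<\infty .$$

**Lemma 2.** *A.a.s., $\operatorname{vol}\operatorname{Vis}(x,F)\le I+\gamma$ for every $x\in\Pi$.*

The proof is in Appendix B. Visible regions shrink when points are added. Hence (6), Lemma 2 and induction on $k$ give

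$$\nu^+(I+\gamma)\le\tau\quad\Longrightarrow\quad F\subset A_\infty\ \text{ a.a.s.}\tag{8}$$

*Proof of Theorem 1(ii).* Take $K=1$, so that $I\le e^{\eta}d!\,\omega_d/q^d$. Since $a<1/(de)$, there is $\tau<1/d$ with $ae^{d\tau}<\tau$. For small $\gamma$ and $\eta$, the hypothesis of (8) holds and $q>e^{-1/d}$. The core therefore has at least $e^{-1/d}R$ robots a.a.s. In a sequential path, the first core robot to move would hit another. ∎

### C. Jamming of Simultaneous Motion

A group of core robots might still escape together, each passing through starts that the others have just left. The next lemma limits the number of ways in which many robots can share a region.

A *move* is a pair $(x,y)\in\mathbb W^2$, traversed linearly during the time interval $[0,1]$. Give moves the measure $dm=N\tilde\nu\,dx\,dy$, where $\tilde\nu>0$. For a set $\mathcal A$ of moves, let

$$Z(\mathcal A)=\sum_{k\ge0}\frac1{k!}\int_{\mathcal A^k}\mathbf 1[\text{no two of the moves collide}]\,dm^k .$$

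**Lemma 3.** *Take any $M$ cells of a cubical grid whose cells have diameter $\rho/2$. Let $\mathcal A$ be the set of moves that spend at least half their time in these cells. Then*

$$Z(\mathcal A)\le\exp\big(C\,\tilde\nu^{1/(d+1)}\rho M\big),$$

*where $C$ depends only on $d$.*

The proof is in Appendix C.

*Proof of Theorem 1(iii).* Take $\gamma=1/10$, $\tau=1/2$, $\eta=1$ and $K=\lceil1/\varepsilon\rceil+1$. Then $q>1/2$, and (8) applies if $a$ is small. Work on the event that (5), Claim 2 and $F\subset A_\infty$ all hold.

Suppose a core robot moves in some collision-free path. Consider the first edge of $\hat{\mathbb G}$ along which this happens, and let $U$ be the set of core robots that move along it. Each $x\in U$ follows a segment $f_x$ to a point of $Y'_x$, and these moves do not collide. Every core start in $\operatorname{Tube}(f_x)$ belongs to $U$. By (7), at least $K$ of them are at distance at least one from $x$. In particular, $|f_x|\ge1/2$.

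**Extracting a witness.** Start a list with any one robot of $U$, the root, and process listed robots in order. Maintain a collection of segments, initially empty. Let $\Omega$ be the union of their tubes and $\Omega^+$ the union of their open $2\rho$-neighborhoods.

- If at least half of $f_x$ lies in $\Omega^+$, call $x$ *covered* and do nothing.
- Otherwise call $x$ *fresh* and add $f_x$ to the collection. Append all unlisted core robots in $\operatorname{Tube}(f_x)$ to the list, as children of $x$.

The resulting tree, with its segments and labels, is the *witness*. The root has at least $K$ children, so the tree has at least $K$ leaves. At the end, every core robot in $\Omega$ is listed. If $V$ is the total length of the fresh segments, then (4) gives $N\operatorname{vol}\Omega\ge cV$.

Witnesses are counted with the Mecke formula, so fix the listed points and their segments. Since $F\subset A_\infty$, every unlisted green point in $\Omega$ was rejected. By (5), it lies within $\Delta$ of a point of $X$, of a listed point, or of a point of $\Pi$ other than the green points in $\Omega$. Condition on these three sets. Unless Claim 2 fails, their $\Delta$-balls cover only a volume $o(V)/N$ of $\Omega$. The rest of $\Omega$ must contain no green point. For some $\kappa=\kappa(d)>0$, this has probability at most

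$$e^{-4\kappa V}.\tag{9}$$

**A sum over trees.** Consider weighted rooted trees with two kinds of nodes. A *terminal* node has weight $\kappa/4$ and no children. Any other node $x$ has a segment $[x,y]$ of length at least $1/2$, integrated against $\nu^+e^{-2\kappa|y-x|}dy$. It also has an unordered set of children, each integrated against $N\,dz$ over the tube of that segment.

Let $w_k$ be the supremum, over root positions, of the total weight of trees with at most $k$ levels. By (4), summing over children gives a factor of at most $\exp(2|y-x|w_k)$. Thus $w_0=0$ and

$$w_{k+1}\le\frac\kappa4+\nu^+\int_{\mathbb R^d}e^{-2\kappa|y|+2w_k|y|}\,dy .$$

Take $a$ so small that $\nu^+\int e^{-\kappa|y|}dy\le\kappa/4$. Then $w_k\le\kappa/2$ for all $k$. After integrating over the root, the total weight of all trees is at most $\kappa R/2$.

**Large witnesses.** Suppose $V>L$. The fresh robots form a tree without terminal nodes. Given this tree, the covered robots make non-colliding moves that spend at least half their time in $\Omega^+$. This set meets $O(V/\rho)$ grid cells. By Lemma 3 with $\tilde\nu=\nu^+$, summing over all sets of covered robots contributes at most $e^{\kappa V}$ if $a$ is small. Together with (9), this leaves a factor

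$$e^{-3\kappa V}\le e^{-\kappa L}e^{-2\kappa V}.$$

The expected number of large witnesses is therefore $O(Re^{-\kappa L})=o(1)$.

**Small witnesses.** Suppose $V\le L$. There are at most $2L$ fresh segments and, by Claim 2, $O(L^2)$ listed robots. Each leaf requires an unlikely alignment.

- The tube of a fresh leaf contains a listed start at distance at least one. Its segment has length at most $L$, and its direction is within $O(\rho)$ of one of $O(L^2)$ directions.
- The segment of a covered leaf has length at most $4L$. A piece of it of length at least $1/(8L)$ lies within $2\rho$ of a single fresh segment. The two segments are therefore parallel up to an angle $O(L\rho)$.

In both cases the leaf's destination lies in a set of volume $L^{O(1)}\rho^{d-1}=L^{O(1)}/N$. Fix all listed starts and the segments of the internal nodes. Integrate over the destinations of the covered leaves first, and then over those of the fresh leaves. Each leaf contributes a factor of at most $\zeta=L^{O(1)}/N$, including the choice of its label.

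Now regard the leaves as terminal nodes. By (9), the expected number of small witnesses is at most

$$\frac{\kappa R}{2}\left(\frac{4\zeta}{\kappa}\right)^{K}\le R^{1-\varepsilon K}L^{O(1)}=o(1).$$

So a.a.s. no witness exists, and the whole core is frozen. ∎

### D. A Consequence for dRRT\*

The solution in Theorem 1(i) relies on robots waiting. The oracle specified in [1] instead moves every robot to the neighbor whose direction is closest to that of a guide point. While the tree is $\{S\}$, the guide configuration is $T$ in the first iteration and is uniformly random afterwards.

**Theorem 2.** *Consider the random query of Section II under (1) and (2), with any constant $a>0$ and $nr^d/\log n\to\infty$. A.a.s., dRRT\* with this oracle adds no vertex to its tree in its first $e^{R/2}$ iterations.*

*Proof.* W.o.p. every start has a neighbor. By Claim 1, replacing the query by independent uniform endpoints changes upper bounds on probabilities by a factor $e^{o(R)}$. The $R$ moves returned by one oracle call at $S$ are then independent.

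Fix a start $x$ and a possible destination $y$, and let $z$ be the uniform guide point. For fixed small $\theta>0$, with probability $1-O(\theta^{d-1})-o(1)$ the angle between $z-x$ and $y-x$ exceeds $\theta$ and $|z-x|\ge r_0$. In that case, by convexity, the points of $B(x,r_0)\cap\mathbb W$ within angle $\theta$ of $z-x$ have volume at least $c(\theta)r_0^d\to\infty$. Another sample then beats $y$ with probability $1-o(1)$.

The target contributes density at most $1/\operatorname{vol}\mathbb W$. Letting $\theta\to0$ shows that each move has density at most $N\tilde\nu/R$ for some $\tilde\nu=o(1)$. Apply Lemma 3 to all cells meeting $\mathbb W$, for which $\rho M=O(R)$. The call is collision-free with probability at most

$$R!\,R^{-R}Z(\mathbb W^2)=e^{-R+o(R)}.$$

A union bound over the iterations completes the proof. ∎

## V. Discussion

This work determines, up to a constant factor, how many uniform samples per robot a tensor roadmap needs for a dilute random query in an empty cube. The sample spacing must be comparable to the mean free path, which is polynomially larger than the typical distance between robots. For sequential motion, feasibility and near-optimality appear together at $a=1/(de)$. Theorem 2 shows that the oracle of [1] does not reach these solutions in subexponential time at this roadmap size.

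The exact constant for simultaneous motion is not determined here. The results place the transition between $a_0$ and $1/(de)$. The analysis is asymptotic and does not cover static obstacles, packing densities bounded away from zero, or makespan. A sequential plan is slow, so it would be useful to know how many more samples allow most robots to move at once.

## Appendix

### A. Proof of Lemma 1

Choose $\gamma>0$ so small that

$$a':=\frac{a(1-\gamma)^2}{(1+\gamma)^d}>\frac1{de}.$$

By Claim 1, the homes lie w.o.p. in a Poisson process $\Pi$ of intensity $(1+\gamma)N$. Call the actual homes *real*. Give each point of $\Pi$ an independent Poisson process of samples with intensity $\nu^-=(1-\gamma)\nu$. For real points these can w.o.p. be taken from the robot's own samples.

**An ideal tree.** Let the *children* of a segment be a Poisson process of intensity $(1+\gamma)N$ on its tube. Let the *edges* of a point $x$ lead to a Poisson process of intensity $\nu^-$ on $B(x,r_0)\cap\mathbb W$. All these processes are independent.

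No point is $0$-*free*. An edge is $k$-*open* if all its children are $k$-free, and a point is $(k+1)$-free if it has a $k$-open edge. The probability $q_k(x)$ that $x$ is not $k$-free is nonincreasing in $k$, and

$$q_{k+1}(x)=\exp\left(-\nu^-\int_{B(x,r_0)\cap\mathbb W}\exp\Big(-(1+\gamma)N\int_{\operatorname{Tube}([x,y])}q_k\Big)\,dy\right).\tag{10}$$

If $q_k\le u$ on the tube, then by (4) the inner exponential is at least $(1-\gamma)e^{-(1+\gamma)u|y-x|}$. Integrating this bound over all of $\mathbb R^d$ gives the map $u\mapsto\exp(-a'/u^d)$. Since $u^d\log(1/u)\le1/(de)<a'$, the iterates of this map from $1$ decrease to zero.

Let $u_*>0$ be a small constant. Some iterate, say the $k_0$-th, is below $u_*$. By continuity this remains true when the integrals are restricted to $|y-x|\le\ell$, for a large constant $\ell$. Write $\mathbb W_h$ for the cube of points at distance at least $h$ from $\partial\mathbb W$. Since $r_0\to\infty$, it follows that $q_{k_0}\le u_*$ on $\mathbb W_h$, where $h=k_0(\ell+1)$.

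Next suppose $q_k\le u$ on some $\mathbb W_{h'}$, with $1/r_0\le u\le u_*$. For $x\in\mathbb W_{h'+\rho}$, restrict (10) to $y\in\mathbb W_{h'+\rho}\cap B(x,1/u)$. This gives $q_{k+1}(x)\le\exp(-cu^{-d})\le u/2$, provided $u_*$ was chosen small enough. Hence for some $D=O(\log\log R)$,

$$q_D\le1/r_0\quad\text{on }\mathbb W_{h+1}.$$

For $b\in\mathbb W$, let $\sigma_j=1$ if $b_j\le\Lambda/2$, and $\sigma_j=-1$ otherwise. The *inward sector* at $b$ consists of the points $b+v$ with $|v|\le r_0$ and $\sigma_jv_j\ge|v|/(2\sqrt d)$ for all $j$. It lies in $\mathbb W$ and has volume $\Omega(r_0^d)$. A segment from $b$ into this sector has only $O(1)$ length outside $\mathbb W_{h+2}$. Its children that are not $D$-free are thus Poisson in number with mean $O(1)$. So the segment is $D$-open with probability at least a constant $p>0$, uniformly in $b$.

**Realizing the tree.** First reveal $\Pi\cap\operatorname{Tube}(P)$. W.o.p. each of these points $b$ has at least $m_0=\lfloor cr_0^d\rfloor=\omega(\log R)$ samples in its inward sector. Treat the points $b$ in turn, making up to $m_0$ *attempts* for each and stopping at the first success.

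An attempt reveals the next such sample $y$ and grows the tree of $[b,y]$ to depth $D$. Samples are revealed one at a time, each followed by the children of its edge. On the part of a tube not inspected before, the children are the points of $\Pi$. On the remaining part they are independent auxiliary Poisson points with their own samples. Given the past, the tree therefore has exactly the ideal law.

The edges and ends of $P$, and all points and edges generated so far, are called *known*. An attempt is abandoned if one of the following occurs:

1. It generates more than $M_0=(\log R)^{C(D+1)}=R^{o(1)}$ points.
2. A new child lies within $\Delta$ of a known sample.
3. A new sample lies within $2\Delta$ of a previously known edge.
4. The tube of a new edge $[x,y]$ contains a previously known point at distance at least $\Delta$ from $x$.

It *succeeds* if it is not abandoned and its root edge is $D$-open.

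The ideal tree has expected size at most $(Cr_0^{d+1})^{D+1}$. So event 1 has probability $o(1)$ if the constant in $M_0$ is large. W.o.p. no inspected single-edge tube yields more than $Lr_0$ points, and the construction is stopped otherwise. Each tree stays within distance $O(Dr_0)$ of its root. By the hypothesis on $P$, at most $M=R^{o(1)}$ known objects are then within reach of any attempt.

A new edge causes event 2 with probability $O(M\Delta)$. A new sample is uniform on a subset of $B(x,r_0)$ of volume $\Omega(r_0^d)$. It causes event 3 with probability $O(M\Delta^{d-1})$, and event 4 with probability $O(M(\rho/\Delta)^{d-1})$. By (3), these probabilities sum to $o(1)$ over an attempt.

Each attempt thus succeeds with conditional probability at least $p/2$. Since $m_0=\omega(\log R)$, w.o.p. every $b$ has a successful attempt.

**Executing the moves.** Take the real points $b$ in the order in which they were treated. To move a robot along an open edge, first recursively move each real child along an edge witnessing that the child is free. A point of $\Pi$ is revealed only once, so no robot moves twice. There are at most $M_0B$ moves.

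Consider a move along $f=[x,y]$. A real home in $\operatorname{Tube}(f)$ that was revealed with $f$ is a child, and its robot has already left. Any real home other than $x$ that was known earlier is at distance at least $\Delta$ from $x$. It lies outside the tube by rule 4. The same holds for both ends of $P$.

It remains to check the destination $y'$ of an earlier move. If $y'$ was generated after $y$, rule 3 keeps it outside $\operatorname{Tube}(f)$. Otherwise $|y'-x|\ge\Delta$. This follows from rule 2 if $x$ was generated after $y'$. If $x$ was generated before $y'$, it follows from rule 3, because $x$ lies within $\rho$ of an edge known at that time. Rule 4 then keeps $y'$ outside the tube.

All moves are therefore collision-free. By rule 3, no destination lies in $\operatorname{Tube}(P)$, so the moves form a clearing. ∎

### B. Proof of Lemma 2

Call a point of $\Pi$ *isolated* if no other point of $X\cup\Pi$ is within $\Delta$ of it. By (5), the set $F'$ of isolated green points lies in $F$, so it suffices to bound $\operatorname{Vis}(x,F')$. Condition on an $X$ satisfying the bounds of Claim 2. Adding $x$ to $\Pi$ does not affect the isolation of points at distance at least $\eta$ from $x$. By the Mecke formula, it is then enough to prove the bound w.o.p., uniformly for fixed $x$.

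Let $p(y)=\Pr[y\in\operatorname{Vis}(x,F')]$. By Claim 2 and (3), a tube of bounded length contains $o(1)$ non-isolated points in expectation. The segment $[x,y]$ contains $|y-x|/2-O(1)$ unit pieces at distance at least one from each other and from $x$. By (4), their tubes contain points of $F'$ independently, each with probability at least $c$. Hence

$$p(y)\le Ce^{-c|y-x|}.\tag{11}$$

Now suppose $|y-x|$ is bounded and $y$ is at distance at least $\sqrt\rho$ from $\partial\mathbb W$. By convexity, the boundary cuts the tube only along a length $o(1)$. Thus

$$p(y)\le\Pr[\operatorname{Poisson}(q(|y-x|-\eta)_+)<K]+o(1).$$

With (11), this gives $\mathbb E\operatorname{vol}\operatorname{Vis}(x,F')\le I+o(1)$.

By (11) and Markov's inequality, w.o.p. the visible volume outside $B(x,L)$ is at most $\gamma/3$. Partition $B(x,L)$ into $\Theta(\Delta^{1-d})$ cones, using the Voronoi cells of a maximal $\Delta$-separated set of directions. The visible volume in one cone is $O(L^d\Delta^{d-1})$. It depends only on the marked points of $\Pi$ that lie within $2\Delta$ of the cone and outside $B(x,\eta/2)$.

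Each such region meets $O(1)$ others, so the cones split into $O(1)$ classes with independent contributions within each class. By Hoeffding's inequality, the visible volume in $B(x,L)$ exceeds its mean by $\gamma/3$ with probability at most $C\exp(-c\Delta^{1-d}/L^{2d})$. By (3), this is $R^{-\omega(1)}$. ∎

### C. Proof of Lemma 3

**Large sets of moves contain many collisions.** Let $\mathcal B\subset\mathcal A$ have measure $\mu$. For each of the $M$ cells $Q$, let $m_{Q,t}$ be the measure of the moves of $\mathcal B$ that are in $Q$ at time $t$. Then $\int_0^1\sum_Qm_{Q,t}\,dt\ge\mu/2$.

The map from $(x,y)$ to position and velocity at time $t$ preserves volume. So the moves that are in $Q$ at time $t$ and have velocity in a given ball of radius $w$ have measure at most $C\tilde\nu\rho w^d$. Relative to any one move, at least half of the measure $m_{Q,t}$ therefore has speed at least $c(m_{Q,t}/(\tilde\nu\rho))^{1/d}$.

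Two moves with relative speed $w$ share a cell for total time at most $\rho/w$, and they collide if they ever share one. By Jensen's inequality, the ordered colliding pairs in $\mathcal B$ have measure at least

$$\frac{c}{\rho(\tilde\nu\rho)^{1/d}}\int_0^1\sum_Qm_{Q,t}^{2+1/d}\,dt\ \ge\ 2\mu\,\delta(\mu),$$

where

$$\delta(\mu)=(\mu/\mu_0)^{1+1/d},\qquad \mu_0=C\tilde\nu^{1/(d+1)}\rho M .$$

For $f\in\mathcal B$, let $\Gamma(f)\subset\mathcal B$ be the set of moves colliding with $f$. Since $m(\Gamma(f))\le\mu$, the moves with $m(\Gamma(f))\ge\delta(\mu)$ have measure at least $\delta(\mu)$.

**Counting.** Put $\theta=(2d+1)/(2d+2)$. Choose $A\ge1$ so that $\exp(-A\delta^{1-\theta})\le\delta^{-\theta}/2$ for all $\delta\ge1$. Define

$$g(\mu)=A\min\{1,\delta(\mu)^{-\theta}\},\qquad G(\mu)=\int_0^\mu g .$$

The function $G$ is increasing and concave. Since $\theta(1+1/d)>1$, it is bounded by $O(\mu_0)$. It therefore suffices to show $Z(\mathcal B)\le e^{G(\mu)}$, by induction on $\lceil\mu\rceil$.

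If $\mu\le\mu_0$, then $Z(\mathcal B)\le e^\mu\le e^{G(\mu)}$. Otherwise $\delta=\delta(\mu)>1$, and there is a set $\mathcal D\subset\mathcal B$ of measure one on which $m(\Gamma(f))\ge\delta$. A non-colliding family either avoids $\mathcal D$, or contains some $f\in\mathcal D$ and has no other member in $\Gamma(f)$. Thus

$$\begin{aligned}
Z(\mathcal B)&\le Z(\mathcal B\setminus\mathcal D)+\int_{\mathcal D}Z(\mathcal B\setminus\Gamma(f))\,dm(f)\\
&\le e^{G(\mu-1)}+e^{G(\mu-\delta)}\\
&\le e^{G(\mu)}\big(e^{-g(\mu)}+e^{-\delta g(\mu)}\big).
\end{aligned}$$

By the choice of $A$, $e^{-\delta g(\mu)}\le\delta^{-\theta}/2\le1-e^{-g(\mu)}$, which completes the induction. ∎
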